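# No timestep suffices: a lower bound for two-class Balanced TV from a random start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in networks are often found by maximizing modularity. The Balanced TV scheme of Boyd, Bae, Tai, and Bertozzi does this by alternating diffusion with thresholding. Its timestep is chosen between a freezing bound and a decay bound, in the expectation that a useful value lies between them.

We show that there may be no useful value, even when two communities are almost disconnected. We consider two classes, a uniformly random initial partition, and a constant timestep chosen independently of that partition. For any $\omega\to\infty$ we construct connected $N$-node graphs, with degree ratio below 7, in which a near-bisection cuts at most a fraction $\omega N^{-1/2}$ of the edge weight. The best two-class modularity tends to $1/2$. Yet for each timestep, with high probability, every iterate has modularity $o(1)$. For unweighted graphs we obtain the same with $\omega N^{-2/5}$. Both rates are optimal among connected graphs of bounded degree ratio if a run is scored by its best iterate: below them, some timestep makes the modularity of the first iterate bounded away from zero in probability.

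## 1. Introduction

Community detection asks for a partition of a network into groups that are well connected inside and poorly connected to one another. Modularity [14] is the most common measure of success, and it is usually optimized by heuristics. A basic question about such a heuristic is how pronounced the communities must be before it is sure to find anything. We use the following terminology.

**Definition 1.1.** Let $G$ be an undirected graph on $N$ nodes with weights $w_{il}\ge0$, degrees $k_i=\sum_l w_{il}$, and $2m=\sum_i k_i$. Its *degree ratio* is $k_{\max}/k_{\min}$. Write $\operatorname{vol}S=\sum_{i\in S}k_i$ and $\operatorname{Cut}(S,S^c)=\sum_{i\in S,\,l\notin S}w_{il}$. A sequence of graphs with $N\to\infty$ has *mixing at most* $\delta=\delta(N)$ if there are node sets $S$ with
$$\operatorname{vol}S=(1+o(1))m,\qquad \operatorname{Cut}(S,S^c)\le\delta m .$$
*Unweighted* means simple, with all edge weights equal.

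If $\delta\to0$, then $\{S,S^c\}$ has modularity $1/2-o(1)$. No partition into two classes exceeds $1/2$.

Hu, Laurent, Porter, and Bertozzi [10] rewrote modularity in terms of total variation (TV) and optimized it with a Merriman–Bence–Osher (MBO) scheme. Boyd, Bae, Tai, and Bertozzi [5] made the functional convex and obtained a faster scheme, Balanced TV. Following van Gennip, Guillen, Osting, and Bertozzi [8], they proved that very short timesteps freeze the iteration and very long ones make the diffused state decay. They recommended the geometric mean of the two bounds. Later work includes further freezing bounds [6] and large-data limits on geometric graphs [12]. These results do not say whether a graph with clear communities always admits a good timestep.

We answer this question for two classes and a random start.

- **Lower bound (Theorem 3.1).** There are connected graphs of bounded degree ratio on which every timestep fails, however many iterations are run. Their mixing exceeds $N^{-1/2}$ by an arbitrarily slowly growing factor. There are unweighted examples with $N^{-2/5}$ in place of $N^{-1/2}$.
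- **Matching guarantee (Theorem 4.1).** On any connected graphs of bounded degree ratio with mixing $o(N^{-1/2})$, or $o(N^{-2/5})$ if unweighted, some timestep makes the modularity of the first iterate bounded away from zero in probability. We do not prove that later iterates retain this value.

The examples are not computationally hard, since a balanced cut of conductance $O(\sqrt\delta)$ can be found in nearly linear time [15].

The closest guarantee that we know is that of Becchetti et al. [3]. They recover a bisection by repeatedly averaging random signs, assuming near-regularity and a gap between the second and third eigenvalues. Theorem 4.1 assumes no gap. The closest negative results concern eigenvector methods: the symmetric examples of Guattery and Miller [9], and the effect of dangling sets studied by Zhang and Rohe [17]. Those ideas suffice for the spectrally truncated scheme (Proposition 3.8). With the full exponential, the community eigenvector is present and thresholding can amplify it, so the nonlinear iteration must be controlled at every time scale.

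Our graphs consist of expanders with small, loosely attached pieces. Such *whiskers* are common in social networks [13]. They suggest one mechanism for the weaker performance on social and biological data that [5] reports and leaves unexplained, although our results are asymptotic and make no claim about those data.

Section 2 recalls the scheme. Section 3 proves the lower bound, Section 4 proves the guarantee, and Section 5 concludes. Standard inequalities and deferred proofs are in the appendices.

## 2. Balanced TV: Diffusion and Thresholding

A partition into two classes is a vector $u\in\{\pm1\}^N$. If $\operatorname{Cut}(u)$ is the weight between the classes, its modularity is
$$Q(u)=\frac12-\frac{\operatorname{Cut}(u)}m-\frac12\Big(\frac{k^Tu}{2m}\Big)^2. \tag{2.1}$$
Let $L=\operatorname{diag}(k)-(w_{il})$ and $M=L+\frac\gamma m kk^T$. We allow any fixed $\gamma>0$ in $M$, while $Q$ always has resolution 1. Subtracting the two columns of the partition matrix in [5] gives the following form of the scheme.

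**Definition 2.1.** *Two-class Balanced TV* with timestep $t>0$ is the iteration
$$u^0=g,\qquad u^{j+1}=\operatorname{sgn}(K_tu^j),\qquad K_t=e^{-tM}.$$
Here $\operatorname{sgn}0=1$, and $g$ has independent uniform $\pm1$ entries, as in [10].

Multiplying all weights by a constant only rescales $t$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a node set $A$, put $I_A=\operatorname{diag}(\mathbf 1_A)$ and $F(i,A)=\sum_{l\in A}F(i,l)$. "With high probability" (w.h.p.) means with probability tending to 1, and $o_P(1)$ denotes a quantity tending to 0 in probability. Constants $c,C>0$ may depend on $\gamma$ and on the bound for the degree ratio.

The heat kernel $P_t=e^{-tL}$ is symmetric and stochastic. Since $I-P_t\preceq tL$,
$$\sum_{i\in A}P_t(i,A^c)\le t\operatorname{Cut}(A,A^c). \tag{2.2}$$
The next lemma compares $K_t$ with $P_t$ uniformly in time. It is proved in Appendix B.

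**Lemma 2.2 (Effect of the balance term).** *The matrix $R_t=P_t-K_t$ satisfies*
$$R_t=\frac\gamma m\int_0^tP_{t-r}\,kk^TK_r\,dr,\qquad \|R_t\|_F\le2 .$$

We also use the soft threshold $\varphi_\theta(x)=\max(-1,\min(1,x/\theta))$ and the inequalities (A1)–(A4) of Appendix A.

## 3. The Lower Bound and its Consequences

**Theorem 3.1 (Failure at every timestep).** *Let $\omega(N)\to\infty$ and $\alpha\in\{1/2,2/5\}$. There is a sequence of connected graphs with $N\to\infty$, degree ratio below 7, and mixing at most $\omega(N)N^{-\alpha}$ on which two-class Balanced TV satisfies*
$$\sup_{t>0}\ \Pr\Big(\sup_{j\ge0}Q(u^j)>\varepsilon\Big)\longrightarrow0$$
*for all fixed $\gamma,\varepsilon>0$. For $\alpha=2/5$ the graphs are unweighted.*

The timestep may depend on the graph in any way. By a union bound, trying a bounded number of timesteps and restarts does not help.

Informally, the random start favors the true partition by about $N^{-1/2}$ per node. A whisker with $s$ nodes has mean about $s^{-1/2}$. If it releases this over a time $T$, it perturbs the nodes that it feeds by about $s^{-1/2}/T$. This hides the signal in the first iteration when $T\ll\sqrt{N/s}$. With weights, $s$ can be nearly constant, which allows $T\approx N^{1/2}$. An unweighted clique holds its heat for a time about $s^2$, which allows $T\approx N^{2/5}$. Beyond time $T$, the signal has leaked across the cut.

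Later iterations could still recover the signal. To prevent this we add a small set of higher degree, which becomes unanimous first. The balance term then pushes both communities into the opposite class.

### 3.1. The graphs

**Lemma 3.2 (Expanders).** *Let $q\to\infty$ be even with $q^4=o(n')$. For large $n'$ there is a simple $q$-regular graph on $n'$ nodes in which any two nodes have at most two common neighbors, and whose adjacency matrix, divided by $q$, has norm at most $3\sqrt{(\log n')/q}$ on zero-sum vectors.*

Let $d\to\infty$ and $h\to\infty$ be even integers with $h\le\log\log d$ and $h^{12}\le\inf_{N'\ge d}\omega(N')$. Put
$$n=h^8d^5,\qquad z=n/h .$$
Both constructions contain three graphs from Lemma 3.2, with edge weights $1/d$:

- two identical $d$-regular *cores* $V_+$ and $V_-$ of $n$ nodes each, whose corresponding nodes are called *twins*;
- a $6d$-regular *satellite* $Z$ of $z$ nodes.

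**Weighted construction ($\alpha=1/2$).** Join each pair of twins by an edge of weight $h^{11}/\sqrt n$. Divide the twin pairs into groups of $h^8$. For each group add a *whisker*: $h^4$ new nodes carrying a perfect matching of weight 1. Join every node of the whisker to all $2h^8$ nodes of its group with weight $w_0=h^2/\sqrt n$. Set $T=\sqrt n/(12h^{10})$.

**Unweighted construction ($\alpha=2/5$).** All edges have weight $w_0=1/d$. Set $T=d^2/(12h^4)$.

1. Divide the two cores in the same way into blocks of $d$ nodes. For each block add a *port* adjacent to all its nodes. Ports also come in twin pairs.
2. Divide the twin pairs of ports into groups of $h^5$. In each group join every $+$ port to every $-$ port.
3. Divide the twin pairs of ports again, into groups of $h^4$. For each group add a *whisker*: a $d$-clique, one node of which, the *gate*, is adjacent to all $2h^4$ ports of the group.

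In both cases, finish with one *bridge* of weight $w_0$ from a node $i_0\in Z$ to a whisker node $l_0$.

Let $V=V_+\cup V_-$, and let $Y$ be the set of whisker nodes and ports. The graphs are connected, with $N\sim2n$, $m\sim n$, $d=N^{1/5-o(1)}$, and $N^{1/3}\le T\le\sqrt N$. Exchanging all twins is an automorphism, which we call the *swap*. A vector is *odd* if the swap negates it.

**Lemma 3.3 (Structure).** *Both constructions have the following properties.*

*(a) $|Y|=O(N/h^4)$. Degrees are $1+O(h^5/d)$ outside $Z$ and $6+O(1/d)$ on $Z$. The mixing is $O(h^{11}N^{-\alpha})$.*

*(b) $\|I_Yx\|^2\le C\big(h^{-4}\|x\|^2+\sqrt N\,x^TLx\big)$ for all $x$.*

*(c) Odd vectors satisfy $x^TMx\ge\frac h{36T}\|x\|^2$. There is an odd unit eigenvector $\chi$ of $M$ within $O(d^{-1/2})$ of $\sigma=(\mathbf 1_{V_+}-\mathbf 1_{V_-})/\sqrt{2n}$.*

*(d) Every whisker $B$ has $|B|\ge h^4$ and $T\operatorname{Cut}(B,B^c)\le|B|/4$. For each $i\in V$ there is a whisker $B$ with $P_1(l,i)\ge ch^4/\sqrt{N|B|}$ for all $l\in B$.*

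Both lemmas are proved in Appendix B.

For a sign vector $u$, let $a_+$, $a_-$, and $b$ be its means on $V_+$, $V_-$, and $Z$. The edges outside the two core expanders have total weight $o(N)$. Expansion therefore gives $\sum_{i,l}w_{il}u_iu_l=n(a_+^2+a_-^2)+o(N)$. Also $k^Tu=n(a_++a_-)+o(N)$. Hence, uniformly in $u$,
$$Q(u)=\tfrac18(a_+-a_-)^2+o(1). \tag{3.1}$$

For the rest of this section, fix an arbitrary deterministic sequence of timesteps $t=t(N)$. It suffices to prove that $a_+-a_-=o_P(1)$ uniformly over the iterates.

### 3.2. Slow modes and the trap

Let $\nu$ be the smallest eigenvalue of $M$, and put $\tilde K_t=e^{\nu t}K_t$. This matrix has norm 1 and produces the same iterates as $K_t$. Testing $M$ on $\mathbf 1_Z-\frac{\operatorname{vol}Z}{2m}\mathbf 1$ gives $\nu\le2w_0/z\le1/N$. Define
$$\phi=\frac{\mathbf 1_Z-\frac3h\mathbf 1_V}{\sqrt{z(1+18/h)}},\qquad \zeta=z^{-1/2}\mathbf 1_Z^Tg .$$
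The vector $\phi$ has norm 1, and $\zeta$ is asymptotically standard normal.

**Lemma 3.4 (Slow modes).** *For every $t$,*
$$z^{-1/2}\mathbf 1_Z^T\tilde K_tg=\zeta+o_P(1). \tag{3.2}$$
*If $t\ge\frac1{13}\log N$, then for some $\rho\in[0,1]$,*
$$\big\|I_{V\cup Z}\tilde K_t-\phi\phi^T-\rho\,\sigma\sigma^T\big\|=O(h^{-2}). \tag{3.3}$$
*Moreover, $\rho\le h^{-2}$ if $t\ge T$.*

*Proof.* Let $\kappa$ be the unit vector proportional to $\mathbf 1_V+6\cdot\mathbf 1_Z$. Let $\Theta$ be the orthogonal projection onto vectors that vanish on $Y$ and sum to zero on each of $V_+$, $V_-$, and $Z$. Then
$$I_{V\cup Z}=\Theta+\kappa\kappa^T+\phi\phi^T+\sigma\sigma^T .$$
Expansion gives $L\succeq\Theta/2$, and Lemma 3.3(a) gives $\|\kappa-k/\|k\|\|=O(h^{-2})$. Thus, for $\|y\|\le1$,
$$\|\Theta y\|^2+(\kappa^Ty)^2\le C(y^TMy+h^{-4}). \tag{3.4}$$

Let $\psi$ be a unit eigenvector for $\nu$. The eigenvalue $\lambda$ of $\chi$ is at least $h/(36T)>\nu$. So $\psi\perp\chi$, and $\sigma^T\psi=O(d^{-1/2})$. Together with (3.4) and Lemma 3.3(b), this gives $\|\psi-\phi\|=O(h^{-2})$ for a suitable sign of $\psi$. With $\rho=e^{-(\lambda-\nu)t}$, it follows that
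$$\|\tilde K_t\phi-\phi\|+\|\tilde K_t\sigma-\rho\sigma\|=O(h^{-2}).$$
Since $\|\phi-z^{-1/2}\mathbf 1_Z\|=O(h^{-1/2})$, the error in (3.2) has mean zero and variance $O(1/h)$.

Now let $t\ge\frac1{13}\log N$, and let $y=\tilde K_tx$ with $\|x\|=1$. Then $y^TMy\le\nu+1/t\le h^{-4}$, so (3.4) gives $\|(\Theta+\kappa\kappa^T)\tilde K_t\|=O(h^{-2})$. This proves (3.3). For $t\ge T$ we have $\rho\le e^{-h/40}\le h^{-2}$. ∎

Put $f(u)=3(a_++a_-)-b$. Call $u$ *trapped* if
$$|f(u)|\ge\tfrac12\qquad\text{and}\qquad\rho\,|a_+-a_-|\le\tfrac1h .$$

**Lemma 3.5 (The trap is invariant).** *Let $t\ge\frac1{13}\log N$, with $N$ large. If $u$ is trapped, then $\operatorname{sgn}(K_tu)$ is trapped and has $a_+-a_-=O(h^{-2})$.*

*Proof.* By (3.3), on $V_\pm$ the vector $\tilde K_tu$ equals the constant
$$\frac{3f(u)}{h+18}\pm\frac{\rho(a_+-a_-)}2$$
up to an error of squared norm $O(N/h^4)$. Both constants have the sign of $f(u)$ and absolute value at least $1/(2h)$. So all but $O(N/h^2)$ core nodes receive that sign. The new vector has $a_+-a_-=O(h^{-2})$ and $|f|\ge4$, whatever its values on $Z$. ∎

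It remains to show that the cores either never move or are trapped after one step.

### 3.3. Short timesteps

We first isolate the satellite. Its own Laplacian is $L_Z=6(I-A)$ on $Z$, where $A$ is stochastic. Let $\Theta_Z$ project onto zero-sum vectors supported on $Z$, and put $H_r=e^{-rL_Z}\Theta_Z$. By Lemma 3.2, $\eta:=\|A\Theta_Z\|\le N^{-1/10+o(1)}$.

Because $\Theta_Zk=w_0\Theta_Ze_{i_0}$, we have
$$\Theta_ZM=L_Z\Theta_Z+\Theta_Ze_{i_0}y^T,\qquad y=w_0\Big(e_{i_0}-e_{l_0}+\frac\gamma mk\Big),\qquad\|y\|_1\le\frac Cd .$$
Duhamel's formula gives
$$\Theta_ZK_t=H_t-\int_0^tH_{t-r}e_{i_0}\,y^TK_r\,dr. \tag{3.5}$$
Let $D$ consist of $i_0$ and its $6d$ neighbors in $Z$.

**Lemma 3.6 (The satellite moves first).** *If $t\le\frac1{11}\log N$, then w.h.p. one of the following holds:*

1. *Every iterate agrees with $g$ outside $D$.*
2. *$u^1=\operatorname{sgn}\zeta$ on $Z\setminus D$, and $t\ge\frac1{13}\log N$.*

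*Proof.* We estimate $K_tu$ simultaneously for all sign vectors $u$ that agree with $g$ outside $D$. For these, $\|u-g\|=O(\sqrt d)$.

By the integral formula in Lemma 2.2, each row of $R_r$ with $r\le t$ has norm $O(N^{-1/2}\log N)$. Hence each row of $K_r$ has $\ell^1$ norm $O(\log N)$. By (A1), we may assume that $|p^Tg|\le\|p\|\log N$ for each of the $O(N)$ deterministic vectors $p$ paired with $g$ below.

*Nodes outside $Z$.* For $i\notin Z$, (2.2) gives $P_t(i,Z)\le tw_0$. Therefore
$$|(K_tu)_i-(P_tg)_i|\le2P_t(i,Z)+|(R_tg)_i|+\|R_t(i,\cdot)\|\,\|u-g\|\le N^{-1/5+o(1)} .$$

Suppose that all edges at $i$ have weight at most $1/d$. Conditioning on the first jump gives $P_t(i,\cdot)=e^{-k_it}e_i+p$, where $\|p\|_1\le1$ and
$$0\le p_l=\int_0^te^{-k_ir}\sum_{i'}w_{ii'}P_{t-r}(i',l)\,dr\le\frac2d .$$
So $\|p\|\le\sqrt{2/d}$, and $g_i(P_tg)_i\ge N^{-1/11-o(1)}-N^{-1/10+o(1)}$.

Otherwise $i$ belongs to a matched pair in a weighted whisker. The walk leaves that pair by time $t$ with probability at most $N^{-1/2+o(1)}$. The heat kernel of an isolated pair has entries $(1\pm e^{-2t})/2$, so $g_i(P_tg)_i\ge N^{-2/11}-N^{-1/2+o(1)}$.

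In both cases $g_i(K_tu)_i>0$.

*Nodes in $Z\setminus D$.* Write $(K_tu)_i=z^{-1}\mathbf 1_Z^TK_tu+(\Theta_ZK_tu)_i$ and use (3.5). This gives three terms.

First, (3.2), the bound $\nu t=o(1)$, and the $\ell^1$ bound give
$$z^{-1/2}\mathbf 1_Z^TK_tu=\zeta+o_P(1)+O(z^{-1/2}d\log N)=\zeta+o_P(1).$$

Second, the common-neighbor condition gives $A^2(l,i_0)\le2/(6d)^2$ for $l\ne i_0$, while $A^2(i_0,i_0)=1/(6d)$. Hence $A^j(l,i_0)\le3/(6d)^2$ for all $l$ and all $j\ge3$. It follows that $|H_r(i,i_0)|\le d^{-2}$ for $i\notin D$. The integral in (3.5) thus contributes $O(d^{-3}\log^2N)=o(z^{-1/2})$.

Third, expand
$$e^{6t}H_t=\sum_{j\ge0}\frac{(6t)^j}{j!}A^j\Theta_Z .$$
The terms with $j\ge1$ have total norm at most $e^{6t\eta}-1$, so $e^{6t}(H_tg)_i=g_i+o(1)$. Now apply the series to $u-g$ and evaluate at $i$.

- The term $j=0$ is $O(d/z)$.
- The term $j=1$ is $O(t/d)$, since $i$ has at most two neighbors in $D$.
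- The remaining terms total $O(t^2\eta^2\sqrt d)=o(1)$.

Put $\xi=\sqrt z\,e^{-6t}$. We have shown that, for some deterministic $\varepsilon_N\to0$, w.h.p.
$$\big|\sqrt z\,(K_tu)_i-\zeta-\xi g_i\big|\le\varepsilon_N(1+\xi)$$
for all such $u$ and all $i\in Z\setminus D$. Since $\xi$ is deterministic and $\zeta$ is asymptotically normal, w.h.p. $\big||\zeta|-\xi\big|>\varepsilon_N(1+\xi)$ and $|\zeta|\le\log N$.

If $|\zeta|<\xi$, then $\operatorname{sgn}(K_tu)$ again agrees with $g$ outside $D$, and induction gives alternative 1. If $|\zeta|>\xi$, then $u^1=\operatorname{sgn}\zeta$ on $Z\setminus D$. In that case $\xi\le\log N$, which forces $t\ge\frac1{13}\log N$. ∎

### 3.4. Longer timesteps

**Lemma 3.7 (The first iterate).** *The means of $u^1$ satisfy the following.*

1. *If $t>\frac1{11}\log N$, then $b=\operatorname{sgn}\zeta+o_P(1)$.*
2. *If $1\le t\le T$, then $\mathbb E|a_\pm|=O(h^{-2})$.*
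3. *If $t>T$, then $a_\pm=\bar a+o_P(1)$ for a random variable $\bar a$ with $\bar a\zeta\le0$.*

*Proof.* (1) We have $e^{\nu r}\|H_r\|\le e^{-5.9r}$, and the integrand in (3.5) has rank one. Therefore
$$\|\Theta_Z\tilde K_t\|_F\le\sqrt N e^{-5.9t}+C/d\le N^{-1/30}. \tag{3.6}$$
So $\|\Theta_Z\tilde K_tg\|=o_P(1)$. With (3.2), the mean square of $\sqrt z(\tilde K_tg)_i-\zeta$ over $i\in Z$ is $o_P(1)$. The claim follows because $|\zeta|$ is bounded away from zero in probability.

(2) Fix $i\in V$ and its whisker $B$ from Lemma 3.3(d). By (2.2), at least half of the nodes $l\in B$ have $P_{t-1}(l,B)\ge1/2$. For these nodes,
$$P_t(i,l)\ge\sum_{l'\in B}P_{t-1}(l,l')P_1(l',i)\ge2\beta,\qquad\beta=\frac{c'h^4}{\sqrt{N|B|}} .$$
Since $\|R_t\|_F\le2$, all but $O(N/h^8)$ nodes $i$ satisfy $\|R_t(i,\cdot)\|^2\le\beta^2|B|/4$. For such an $i$, at least $|B|/4$ entries of $K_t(i,\cdot)$ are at least $\beta$. With $\theta=h^2/\sqrt N$, (A2) gives
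$$\Pr\big(|(K_tg)_i|\le\theta\big)=O(h^{-2}).$$
Thus $a_\pm$ differs from $\frac1n\sum_{i\in V_\pm}\varphi_\theta((K_tg)_i)$ by $O(h^{-2})$ in expected absolute value. This average has mean zero because it is an odd function of $g$. By (A3), its variance is $O(h^{-4})$.

(3) Write $g=I_{Z^c}g+\zeta z^{-1/2}\mathbf 1_Z+\Theta_Zg$. By (3.3) with $\rho\le h^{-2}$, and by (3.6),
$$I_V\tilde K_tg=Fg-\beta'\zeta\mathbf 1_V+e,\qquad F=I_V\tilde K_tI_{Z^c},\qquad\beta'=\frac3{(h+18)\sqrt z}\asymp\frac1{\sqrt{hN}},$$
where $\mathbb E\|e\|^2=O(h^{-4})$. The vector $Fg$ is independent of $\zeta$, and $\|F\|\le\|I_V\phi\|^2+O(h^{-2})=O(1/h)$.

Take $\theta=h^{-3/4}N^{-1/2}$. The expected number of nodes with $|e_i|>\theta$ is $O(h^{-5/2}N)$. Conditioning on $Fg$ and applying (A2) to $\zeta$ gives $\Pr(|(Fg)_i-\beta'\zeta|\le\theta)=O(h^{-1/4})$. Hence
$$a_\pm=\frac1n\sum_{i\in V_\pm}\varphi_\theta\big((Fg)_i-\beta'\zeta\big)+o_P(1).$$
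Given $\zeta$, these two averages have variance $O(h^{-1/2})$ by (A3). By the swap, they have the same conditional mean $\bar a$. Since $(Fg)_i$ is symmetrically distributed, $x\mapsto\mathbb E\varphi_\theta((Fg)_i-x)$ is odd and nonincreasing. So $\bar a\zeta\le0$. ∎

*Proof of Theorem 3.1.* The degree ratio and the mixing follow from Lemma 3.3(a) and the choice of $h$.

The start has $a_\pm=o_P(1)$. Under alternative 1 of Lemma 3.6, all iterates have these same core means.

In every other case, apart from an event of vanishing probability, $t\ge\frac1{13}\log N$ and $u^1$ has $b=\operatorname{sgn}\zeta+o_P(1)$. This follows from Lemma 3.6 or Lemma 3.7(1).

- If $t\le T$, Lemma 3.7(2) and Markov's inequality give $|a_\pm|\le1/(2h)$ w.h.p.
- If $t>T$, Lemma 3.7(3) gives $a_+-a_-=o_P(1)$ and $|f(u^1)|\ge1-o_P(1)$, while $\rho\le h^{-2}$.

Either way, $u^1$ has $a_+-a_-=o_P(1)$ and is trapped w.h.p. By Lemma 3.5, all later iterates then have $a_+-a_-=O(h^{-2})$. Equation (3.1) gives $\sup_jQ(u^j)=o_P(1)$. The sequence $t(N)$ was arbitrary, so the convergence is uniform in $t$. ∎

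### 3.5. On spectral truncation

The pseudospectral scheme in [5] keeps only the $N_{\rm eig}$ lowest eigenvectors of $M$, typically five per class. It fails on the same graphs for a simpler reason, in the spirit of [9, 17].

**Proposition 3.8.** *On the graphs of Theorem 3.1, the two-class pseudospectral scheme with $N_{\rm eig}\le N^{3/4}$ has $Q(u^j)=o(1)$ for all $j\ge1$, for every start and every timestep.*

*Proof.* There are at least $d^4$ whiskers, and no edge joins two of them. The combinations of their indicators that are orthogonal to $k$ form a space of dimension at least $d^4-1\ge N^{3/4}$. On this space, Lemma 3.3(d) gives $x^TMx\le\|x\|^2/(4T)$. So all retained eigenvalues are at most $1/(4T)$.

By Lemma 3.3(c), the retained eigenvectors have no odd part. Twins therefore receive equal labels, and (3.1) applies. ∎

## 4. A Matching Guarantee

**Theorem 4.1 (Success of the first step).** *Consider connected graphs with $N\to\infty$, degree ratio at most a constant $\Delta$, and mixing at most $\delta=o(N^{-\alpha})$. Here $\alpha=1/2$, or $\alpha=2/5$ if the graphs are unweighted. Fix $\gamma>0$ and scale the weights so that $k_{\min}=1$. Choose $T$ with $T/N^\alpha\to\infty$ and $T\delta\to0$. Run two-class Balanced TV with $t$ uniform in $[T,2T]$, independent of $g$. Then:*

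1. *$\mathbb E\operatorname{Cut}(u^1)=o(m)$.*
2. *For each $\varepsilon>0$ there is $c=c(\varepsilon,\Delta)>0$ with $\liminf\Pr(Q(u^1)\ge c)\ge1-\varepsilon$.*
3. *$\liminf\Pr(Q(u^1)\ge1/5)\ge p_0$ for some $p_0=p_0(\Delta)>0$.*

*The same conclusions hold for a suitable deterministic $t\in[T,2T]$.*

Thus neither rate in Theorem 3.1 can be replaced by $o(N^{-\alpha})$. The idea is that heat crossing between the positive and negative sets destroys $\ell^1$ mass, of which there is a limited supply. A large cut therefore requires many values near zero, and the near-bisection rules this out.

Throughout the section, $v=K_tg$ and $s=\mathbf 1_S-\mathbf 1_{S^c}$. Estimates at a fixed $t$ are uniform on $[T,2T]$.

### 4.1. Few values are near zero

Since $M\mathbf 1=2\gamma k$,
$$\|K_tk\|\le\frac{\sqrt N}{2\gamma t}. \tag{4.1}$$
The vector $s'=s-\frac{k^Ts}{2m}\mathbf 1$ is within $o(\sqrt N)$ of $s$, and $s'^TMs'=s^TLs\le4\delta m$. Using $(1-e^{-x})^2\le x$, we get
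$$\|K_ts-s\|+\|P_ts-s\|=o(\sqrt N). \tag{4.2}$$

**Lemma 4.2.** *For fixed $\theta\in(0,1)$, the expected number of nodes with $|v_i|\le\theta/\sqrt N$ is at most $(C\sqrt\theta+o(1))N$, where $C=C(\Delta)$.*

*Proof.* We have $P_rk\ge\mathbf 1$ entrywise, and $2\gamma k^TK_r\mathbf 1=\mathbf 1^TMK_r\mathbf 1\ge0$. Lemma 2.2, the inequality $I-K_t\succeq(I-K_t)^2$, and (4.1) give
$$(R_t\mathbf 1)_i\ge\frac{\mathbf 1^T(I-K_t)\mathbf 1}{2m}\ge\frac{(k^T(I-K_t)\mathbf 1)^2}{2m\|k\|^2}\ge\frac{1-o(1)}\Delta .$$

Let $S_i$ be whichever of $S$ and $S^c$ does not contain $i$, so that $\mathbf 1_{S_i}=(\mathbf 1-s_is)/2$. By (4.2), all but $o(N)$ nodes satisfy $R_t(i,S_i)\ge1/(3\Delta)$ and $P_t(i,S_i)=o(1)$. By Lemma 2.2, all but $4\theta N$ nodes satisfy $\|R_t(i,\cdot)\|^2\le1/(\theta N)$.

Take a node with these three properties. The entries $R_t(i,l)\ge1/(6\Delta N)$ with $l\in S_i$ sum to at least $1/(6\Delta)$. By Cauchy–Schwarz, there are at least $\theta N/(36\Delta^2)$ of them. All but $o(N)$ of these indices have $P_t(i,l)\le1/(12\Delta N)$, and hence $K_t(i,l)\le-1/(12\Delta N)$. Now (A2) gives $\Pr(|v_i|\le\theta/\sqrt N)\le C\sqrt\theta+o(1)$. ∎

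### 4.2. The cut is small

The exponent $2/5$ comes from a classical type of return probability estimate (see [1, Chapter 6] for regular graphs). Appendix B contains a proof.

**Lemma 4.3.** *In a connected unweighted graph scaled so that $k_{\min}=1$, we have $P_t(i,i)\le\max(2/N,7/\sqrt t)$.*

*Proof of Theorem 4.1(1).* Let $u=\operatorname{sgn}v$, and let $J(t)$ be the sum of $w_{il}|v_i-v_l|$ over the edges cut by $u$. As in Kato's inequality, for almost every $t$,
$$\frac d{dt}\|v\|_1=-u^TMv=-2J(t)-\frac\gamma m(k^Tu)(k^Tv).$$
By (4.1), the last term has expected absolute value at most $\sqrt N/t$. Also $\mathbb E\|K_Tg\|_1\le\sqrt N\|K_T\|_F$. Integrating gives
$$\frac1T\int_T^{2T}\mathbb EJ(t)\,dt\le\frac{\sqrt N\,(\|K_T\|_F+1)}{2T}. \tag{4.3}$$

We always have $\|K_T\|_F\le\sqrt N$. In the unweighted case, Lemmas 2.2 and 4.3 give
$$\|K_T\|_F\le2+\sqrt{\operatorname{tr}P_{2T}}\le C(1+\sqrt N\,T^{-1/4}).$$
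In either case, $T/N^\alpha\to\infty$ makes (4.3) equal to $o(\sqrt N)$.

On a cut edge, either $|v_i-v_l|>\theta/\sqrt N$ or both endpoints have $|v|\le\theta/\sqrt N$. By Lemma 4.2,
$$\mathbb E\operatorname{Cut}(u^1)\le o(N)/\theta+\Delta(C\sqrt\theta+o(1))N .$$
Let $N\to\infty$ and then $\theta\to0$. ∎

### 4.3. The classes are balanced

By (2.1) and part 1, it remains to bound the volumes of both classes from below. We do so for every $t\in[T,2T]$. The assertion about a deterministic timestep then follows by choosing a $t$ whose expected cut is at most the average.

Put $r_i=\|K_t(i,\cdot)\|$. We count positive values with the ramp $\frac12(1+\varphi_\vartheta(x-\vartheta))$, which lies between $\mathbf 1_{x\ge2\vartheta}$ and $\mathbf 1_{x>0}$.

*Proof of Theorem 4.1(2).* Choose $\theta$ small, then $\beta\le1/4$ small, then $\Lambda$ large, all depending only on $\varepsilon$ and $\Delta$. Let $X=\{i:r_i\ge\Lambda/\sqrt N\}$.

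Suppose that $|X|\ge\beta N$. By (A4), $\Pr(v_i\ge r_i/2)\ge1/50$. Sum the ramp over $X$ with $\vartheta=\Lambda/(4\sqrt N)$. The sum has mean at least $\beta N/50$, and variance $O(N^2/\Lambda^2)$ by (A3). The same holds for $-v$. By Chebyshev's inequality, both classes have at least $\beta N/100$ nodes with probability at least $1-\varepsilon$.

Suppose instead that $|X|<\beta N$. For large $N$, each of the following has probability at least $1-\varepsilon/3$:
$$\sum_{i\notin X}k_i|v_i|\ge\frac{\theta\sqrt N}4,\qquad\Big|\sum_{i\notin X}k_iv_i\Big|\le\frac{\theta\sqrt N}8,\qquad\sum_{i\notin X}v_i^2\le\frac{3\Lambda^2}\varepsilon .$$
The first follows from Lemma 4.2 and Markov's inequality. The second holds because the sum has standard deviation $\|K_t(k-I_Xk)\|\le(\Delta\sqrt\beta+o(1))\sqrt N$. The third is Markov's inequality.

When all three hold, the positive and negative parts of $\sum_{i\notin X}k_iv_i$ are each at least $\theta\sqrt N/16$. By Cauchy–Schwarz, each class has at least $\varepsilon\theta^2N/(768\Delta^2\Lambda^2)$ nodes. ∎

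*Proof of Theorem 4.1(3).* Let $p=\Lambda/\sqrt N$ for a large constant $\Lambda=\Lambda(\Delta)$. Form $g'$ by replacing each $g_l$ with $s_l$ independently with probability $p$. Then $g'=g+ps+e$, where the $e_l$ are independent and centered, with variance at most $2p$.

By Chebyshev's inequality, $\Pr(|(K_te)_i|>p^{1/4}r_i)\le2\sqrt p$. By (A4), $\Pr(s_iv_i\ge p^{1/4}r_i)\ge1/4-o(1)$. By (4.2), all but $o(N)$ nodes have $s_i(K_ts)_i\ge1/2$. These nodes therefore satisfy
$$\Pr\big(s_i(K_tg')_i\ge p/2\big)\ge\tfrac14-o(1).$$

Apply the ramp with $\vartheta=p/4$ to $s_i(K_tg')_i$, and sum with weights $k_i$ over $S$ and over $S^c$ separately. Each sum has mean at least $(1/4-o(1))m$, and variance $O(N^2/\Lambda^2)$ by (A3). So with probability at least $1/2$, both classes of $\operatorname{sgn}(K_tg')$ have volume at least $0.24m$.

The density of the law of $g'$ with respect to that of $g$ has second moment $(1+p^2)^N\le e^{\Lambda^2}$. By Cauchy–Schwarz, the same event has probability at least $e^{-\Lambda^2}/4$ for $g$. On this event, (2.1) gives $Q(u^1)\ge0.21-\operatorname{Cut}(u^1)/m$, and part 1 completes the proof. ∎

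## 5. Conclusion

For two classes and a random start, no rule that selects a constant timestep from the graph makes Balanced TV reliable, even when the fraction of edges between the communities is polynomially small. Among connected graphs of bounded degree ratio, with runs scored by their best iterate, total failure becomes possible at mixing $N^{-1/2}$, and at $N^{-2/5}$ for unweighted graphs. Further iterations do not improve the worst-case threshold of the first step.

We have not determined whether the final fixed point obeys the guarantee of Theorem 4.1. The lower bound also leaves open what can be achieved with more classes, recursive partitioning, or timesteps adapted to the current iterate.

## Appendix A. Sums of random signs

Let $g$ have independent uniform $\pm1$ entries, and let $a\in\mathbb R^N$.

**(A1)** Hoeffding's inequality [4]: $\Pr(|a^Tg|>x\|a\|)\le2e^{-x^2/2}$.

**(A2)** The Erdős–Littlewood–Offord inequality [7]: if $|a_l|\ge\beta>0$ for at least $r$ indices, then
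$$\sup_x\Pr(|a^Tg-x|\le\theta)\le C(1+\theta/\beta)/\sqrt r .$$

**(A3)** Let $g'$ have independent, possibly biased, $\pm1$ entries. For any $N\times N$ matrix $F$, vector $x$, and weights $c_i\in[0,1]$,
$$\operatorname{Var}\sum_ic_i\varphi_\theta\big((Fg')_i+x_i\big)\le16N\|F\|^2/\theta^2 .$$
Indeed, $\varphi_\theta(y)=\big((y+\theta)_+-(y-\theta)_+\big)/\theta-1$. So the sum is a difference of two convex functions of $g'$, each with Lipschitz constant at most $\ell=\sqrt N\|F\|/\theta$. By the convex Poincaré inequality [4, Theorem 3.17], a convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4\ell^2$.

**(A4)** For $0<x<2^{-1/2}$,
$$\Pr(a^Tg\ge x\|a\|)\ge\tfrac12(2^{-1/2}-x)^2 .$$
This follows from Szarek's inequality $\mathbb E|a^Tg|\ge\|a\|/\sqrt2$ [16], Cauchy–Schwarz, and symmetry.

## Appendix B. Deferred proofs

*Proof of Lemma 2.2.* The integral identity is Duhamel's formula. For the norm we use the Frobenius–Lipschitz inequality [11].

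Put $A=(I+tL)^{-1}$ and $B=(I+tM)^{-1}$. Then $0\preceq A-B\preceq I$, and $A-B$ has rank at most one, so $\|A-B\|_F\le1$. The function $f(x)=e^{1-1/x}$ is $(4/e)$-Lipschitz on $(0,1]$, and $R_t=f(A)-f(B)$. If $(\alpha_i,x_i)$ and $(\beta_l,y_l)$ are orthonormal eigensystems of $A$ and $B$, then
$$\|R_t\|_F^2=\sum_{i,l}(f(\alpha_i)-f(\beta_l))^2(x_i^Ty_l)^2\le(4/e)^2\|A-B\|_F^2\le4 .\qquad∎$$

*Proof of Lemma 3.2.* Following [2], take the Cayley graph of $\mathbb Z_{n'}$ with generators $\pm x_1,\dots,\pm x_{q/2}$, where the $x_j$ are independent and uniform.

With probability $1-O(q^4/n')$, there is no integer relation $\sum c_jx_j=0$ with $0<\sum|c_j|\le4$. Then the graph is simple and $q$-regular. Moreover, each nonzero element is an ordered sum of two generators in at most two ways, which gives the common-neighbor bound.

Each nontrivial normalized eigenvalue is an average of $q/2$ independent centered cosines. By Hoeffding's inequality, it exceeds $3\sqrt{(\log n')/q}$ in absolute value with probability at most $2n'^{-9/4}$. A union bound finishes the proof. ∎

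*Proof of Lemma 3.3.* Write $E=x^TLx$.

(a) The sizes and degrees follow from the construction. Let $S$ be $V_+$ together with its ports, if there are any. Its volume is $(1+o(1))m$. In the weighted case its cut is $(h^{11}+h^6)\sqrt n$. In the unweighted case its cut is $(h^5+1)n/d^2$, and $d^{-2}=h^{16/5}n^{-2/5}$.

(b) We average the inequality $x_l^2\le2(x_l-x_i)^2+2x_i^2$ over suitable neighbors $i$ of $l$. In the weighted case, using the core neighbors gives
$$\|I_Yx\|^2\le E/(h^8w_0)+h^{-4}\|x\|^2 .$$
In the unweighted case, compare ports with core nodes, gates with ports, and whisker nodes with gates:
$$\sum_{\rm ports}x_l^2\le2E+\frac2d\|x\|^2,\qquad\sum_{\rm gates}x_l^2\le h^{-4}\Big(dE+\sum_{\rm ports}x_l^2\Big),\qquad\sum_{\rm whiskers}x_l^2\le2dE+2d\sum_{\rm gates}x_l^2 .$$
The claim follows because $d^2\le\sqrt N$.

(c) Odd vectors vanish on the whiskers and on $Z$, and they are orthogonal to $k$. In the weighted case, the twin edges give $E\ge2h^{11}n^{-1/2}\|x\|^2=\frac h{6T}\|x\|^2$, and $\sigma$ is an eigenvector.

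In the unweighted case, the edges between ports give $E\ge(h^5/d)\sum_{\rm ports}x_l^2$. Comparing each core node with its port gives $\|I_Vx\|^2\le2dE+2d\sum_{\rm ports}x_l^2$. Thus $\|x\|^2\le3d^2E/h^5=36TE/h$. The vector $\sigma$ and the normalized signed indicator of the ports span an invariant plane, on which $M$ acts as
$$\begin{pmatrix}1/d&-d^{-1/2}\\-d^{-1/2}&1+(2h^5+1)/d\end{pmatrix}.$$
This matrix has a unit eigenvector within $O(d^{-1/2})$ of the first basis vector.

(d) A weighted whisker has cut at most $3h^{12}w_0$, and an unweighted one has cut at most $3h^4/d$. This gives the first claim.

Degrees are bounded, so $P_1(l,i)$ is at least a constant times the product of the weights along any path of length at most three from $l$ to $i$. In the weighted case, the direct edge gives $cw_0$. In the unweighted case, the path through the gate and the port gives $cd^{-3}$. Both are of order $h^4/\sqrt{N|B|}$. ∎

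*Proof of Lemma 4.3.* Let $d$ be the smallest number of neighbors of a node, so that all weights equal $1/d$. Let $f=P_te_i$ attain its maximum $a\le1$ at $x$, and assume that $a>2/N$. The set $U=\{f>a/2\}$ has fewer than $2/a<N$ nodes.

If $d>4/a$, then $x$ has at least $d/2$ neighbors outside $U$, so $f^TLf\ge a^2/8$.

Otherwise, take a shortest path $x=x_0,\dots,x_\ell$ to $U^c$. The closed neighborhoods of the nodes $x_0,x_3,\dots$ with index at most $\ell-2$ are disjoint subsets of $U$. So $d(\ell-1)\le6/a$, and $d\ell\le10/a$. Cauchy–Schwarz along the path gives $f^TLf\ge a^2/(4d\ell)\ge a^3/40$.

In both cases,
$$a^3/40\le f^TLf=e_i^TLe^{-2tL}e_i\le P_t(i,i)/t\le a/t .$$
Hence $P_t(i,i)\le a\le7/\sqrt t$. ∎
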